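# The Limits of Slowdown: Minimax-Optimal Guide Schedules for Training-Free Guided Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Velocity-Aware Slowly Annealed Langevin Dynamics (VA-SALD) steers a pretrained diffusion model by running it $r$ times more slowly along a prescribed guide schedule. Its known KL guarantee is $O(1/r)$ times a residual complexity, and the design of schedules that reduce this complexity was left open. We determine how much such a design can achieve. For guides with $k$ bounded derivatives and data comparable to a Gaussian mixture with bounded means, the optimal worst-case KL error in fixed dimension is
$$\Theta\big((\log r\,\log\log r)^{-k}\big).$$
The lower bound covers all regular schedules that depend stably on the pretrained model at the current and higher noise levels, including static, smoothed and Tweedie plug-in guides. It rests on a stability estimate for two-well Markov chains that does not involve the mixing time. The rate is attained by a schedule that ignores the data and sharpens the guide instead of smoothing it.

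## 1 Introduction

Guided generation asks for samples from a tilted law proportional to $p\,e^{-f}$, given a guide $f$ and a diffusion model trained on $p$. Doob's $h$-transform solves this problem exactly, but it involves a conditional expectation over the remainder of the generative process. Training-free methods replace that expectation by an inexpensive schedule $(f_t)$ and incur a bias.

Nitanda, Bu, Lyu and Veeravalli [1] proposed to remove the bias by *slowdown*. Building on the action-based analysis of Guo, Tao and Chen [2], they bound the KL error of VA-SALD by $O(\mathcal A_\alpha(\pi,m)/r)$ plus an exponentially small initialization term. Here $m$ is the part of the guided transport that the sampler misses. The strength of this guarantee depends on the schedule, and [1] closes with the problem of designing schedules for which $m$ has small complexity.

We resolve the worst-case form of this problem. Two effects determine the answer. First, once the noise variance falls below a small multiple of $1/\log r$, separated modes stop exchanging mass. Second, until then the model hides all structure of the data at frequencies well above $\sqrt{\log r\log\log r}$, up to any power of $1/\log r$. If the guide responds to that structure, the sampler must fix the mode weights before it can know them.

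Earlier lower bounds of this kind concern a particular annealing path or guidance estimator [5, 6, 7]. To our knowledge, ours is the first that is sharp over a general class of schedules. We prove the following.

- Every admissible rule for choosing schedules has worst-case KL error $\Omega((\log r\log\log r)^{-k})$, under both options of VA-SALD (Theorem 1 and Corollary 2). On the hard instances, the residual complexity is exponential in the square root of the Lipschitz constant of the score (Corollary 1).
- An explicit schedule attains this rate, uniformly over data with arbitrarily bad smoothness and log-Sobolev constants (Theorem 2).
- The static schedule $f_t\equiv f$ has worst-case error $\Theta((\log r)^{-2})$ for every $k\ge2$, so it is suboptimal (Proposition 1).

## 2 Problem Setup and Methods

We fix the dimension $d\ge1$ and an integer $k\ge1$. We write $\gamma_v$ for the density of $\mathcal N(0,vI_d)$, $B_R$ for the closed centered ball of radius $R$, and $C_b^\infty$ for the smooth functions that are bounded together with each derivative. The relative Fisher information is $\mathrm{FI}(\rho\|\pi)=\int\rho\,\|\nabla\log(\rho/\pi)\|^2$.

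### 2.1 Velocity-Aware SALD [1]

The forward process is Brownian motion on $[0,1]$, which is the case $\bar B=0$, $\bar\sigma=1$, $T=1$ of [1]. Throughout, $\tau=1-t$ is the noise variance at generation time $t$. For a data density $p$ and a schedule $(f_t)_{t\in[0,1]}$ with $f_1=f$, set
$$p_t=p*\gamma_\tau,\qquad u_t=\tfrac12\nabla\log p_t,\qquad \pi_t\propto p_te^{-f_t},\qquad c_t=u_t-\tfrac\theta2\nabla f_t .$$
The values $\theta=0$ and $\theta=1$ are Options I and II of [1]. All our results hold for both. VA-SALD with linear slowdown $r$ is
$$dX_s=b_s(X_s)\,ds+dW_s,\qquad b_s=\tfrac1r\,c_{s/r}+\tfrac12\nabla\log\pi_{s/r},\qquad X_0\sim\gamma_1,\qquad s\in[0,r].\tag{1}$$
Let $\rho_s$ be the law of $X_s$. The output is $\rho_r$ and the target is $\pi_1\propto pe^{-f}$.

A *correction field* is a solution $m$ of $\partial_t\pi_t+\nabla\cdot(\pi_t(c_t+m_t))=0$. Each complexity $\mathcal A_\alpha(\pi,m)$ of [1] is at least
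$$\mathcal A_0(\pi,m)=\int_0^1\|m_t\|^2_{L^2(\pi_t)}\,dt .$$

**Data and guides.** The data class $\mathcal P$ consists of the probability densities
$$p=\varphi\cdot(\mu*\gamma_\delta),$$
where $\mu$ is a probability measure on $B_1$, $\delta\in(0,1]$, and $\varphi\in C_b^\infty$ takes values in $[\frac12,\frac32]$. The guide class is
$$\mathcal F_k=\{f\in C_b^\infty:\ \|\nabla^jf\|_\infty\le1\text{ for }0\le j\le k\}.$$

### 2.2 Admissible Guide Schedules

Schedules take values in $C_b^\infty$, with each spatial derivative bounded uniformly in $t$.

**Definition 1.** A schedule is *$\Lambda$-regular* if, for all $x,t,t'$,
$$|f_t(x)|\le\log\Lambda,\qquad \|\nabla f_t(x)\|\le\Lambda,\qquad \|\nabla f_t(x)-\nabla f_{t'}(x)\|\le\Lambda(1+\|x\|)|t-t'|.\tag{2}$$
Schedules $(f_t)$ and $(\tilde f_t)$ for data $p$ and $\tilde p$ are *$(\Lambda,J)$-compatible* if, for all $t$,
$$\|\nabla f_t-\nabla\tilde f_t\|_\infty\le\Lambda\,\sup_{t'\le t}\,\max_{0\le j\le J}\Big\|\nabla^j\log\frac{p_{t'}}{\tilde p_{t'}}\Big\|_\infty .\tag{3}$$

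Condition (3) places no restriction on how a schedule uses $f$. The schedule may also use the log-density of the model and $J$ of its derivatives, at every point and every noise level visited so far. It may amplify differences in this information by a factor $\Lambda$.

**Definition 2.** A *rule* assigns a schedule to each triple $(r,f,p)$. It is *admissible of order $A$*, for an integer $A\ge2$, if the following holds for all large $r$. Let $f\in\mathcal F_k$ and $p,\tilde p\in\mathcal P$, and let $G\ge1$ bound the derivatives of orders $2,\dots,A$ of $f$, $\log p_t$ and $\log\tilde p_t$ for all $t$. Then the two schedules are $\Lambda$-regular and $(\Lambda,A)$-compatible with $\Lambda=(G\log r)^A$.

**Example 1.** The following rules are admissible.

- **Static and smoothed guides.** The experiments of [1] use $f_t=f$ and $f_t(x)=\mathbb Ef(x+\bar\sigma_tZ)$, where $Z\sim\gamma_1$ and $\bar\sigma$ is Lipschitz with $\bar\sigma_1=0$. These have order 2, and the left side of (3) vanishes.
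- **Tweedie plug-in guides** [3]. The rule $f_t(x)=f(x+\tau\nabla\log p_t(x))$ has order 4. This follows from the chain rule, the identity $\partial_t\log p_t=-\frac12(\Delta\log p_t+\|\nabla\log p_t\|^2)$, and the bound $\|\nabla\log p_t(x)\|\le CG(1+\|x\|)$.

**Remark.** A condition such as (3) cannot be avoided. The density $p_t$ determines $p$, so an unrestricted rule could return the exact Doob potential. For that schedule $m=0$ under Option II [1].

### 2.3 The Sharpened Schedule

Let $w=e^{-f}$, and fix a smooth radial function $\chi$ that is supported in $B_1$ and equals 1 on $B_{1/2}$. Set
$$\tau_*=\frac{20}{\log r},\qquad \Omega^2=\frac{\log r\,\log\log r}{80}.$$
Let $S_\tau$ be convolution with the Schwartz function whose Fourier transform is $\chi(\xi/\Omega)\,e^{\tau\|\xi\|^2/2}$. The *sharpened schedule* is
$$f_t=-\log\Big(S_{\tau\wedge\tau_*}w+(1-\Omega^2\tau)_+\,(w-S_0w)\Big).\tag{4}$$

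The first term runs the heat equation backward on the low frequencies of $w$, which offsets the blurring of the data. The second term restores the high frequencies at the very end. For quadratic guides, inverting the heat flow is the tilted transport of Bruna and Han [4]. A guide of finite smoothness requires a cutoff, and the cutoff determines the rate.

## 3 Lower Bounds for Guide Schedules

The instance in the next theorem is fixed before the schedules are chosen. The designer may therefore know the guide and both candidate data laws.

**Theorem 1.** *For each $J\ge1$ there are $c,r_0>0$, depending only on $d,k,J$, with the following property. If $r\ge r_0$ and $\log r\le\Lambda\le r^{1/100}$, then there exist $f\in\mathcal F_k$ and $p^+,p^-\in\mathcal P$ such that all $\Lambda$-regular, $(\Lambda,J)$-compatible schedules for $p^\pm$ satisfy*
$$\max_\pm\ \mathrm{TV}(\rho_r^\pm,\pi_1^\pm)\ \ge\ c\,(\log r\,\log\Lambda)^{-k/2}.$$
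*The same bound holds under the matched initialization $X_0\sim\pi_0^\pm$. For $j\ge2$, the $j$-th derivatives of $f$ and $\log p_t^\pm$ are bounded by $C_j(\log r)^j$, with $C_j$ independent of $r,\Lambda,t$.*

By Pinsker's inequality, both KL divergences are at least a constant times $(\log r\log\Lambda)^{-k}$. Even a schedule that amplifies its inputs by $r^{1/100}$ has error at least of order $(\log r)^{-2k}$. The theorem also bounds the quantity that [1] proposes to reduce.

**Corollary 1.** *In the setting of Theorem 1, all correction fields satisfy*
$$\max_\pm\ \mathcal A_0(\pi^\pm,m^\pm)\ \ge\ c\,r\,(\log r)^{-2k}.$$

The scores of these instances are $O(\log^2r)$-Lipschitz. The residual complexity is thus exponential in the square root of the Lipschitz constant, already for $d=1$.

**The hard instance.** Let $\mathbf e$ be the first coordinate vector, and set
$$\delta=\frac1{400\log r},\qquad M=4(J+k+9),\qquad \omega^2=\frac{M\log\Lambda}{\delta},\qquad \epsilon=c_k\,\omega^{-k},$$
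where $c_k>0$ is a small constant. We take
$$p^\pm(x)=\tfrac12\gamma_\delta(x+\mathbf e)+\tfrac12\gamma_\delta(x-\mathbf e)\Big(1\pm\tfrac12\sin\big(\omega(x_1-1)\big)\Big),\qquad e^{-f(x)}=1+\epsilon\sin\big(\omega(x_1-1)\big).\tag{5}$$
The ripple on the right mode is either in phase with the guide or opposite to it. The tilted weights of that mode consequently differ by order $\omega^{-k}$. While $\tau\ge\delta$, noise damps the ripple by $\Lambda^{-M/4}$. Once $\tau\le\delta$, the sampler almost never changes mode.

**Comparison with a path-space argument.** While $\tau\ge\delta$, the two drifts differ by at most some small $\eta$. Girsanov's theorem on this whole interval gives a total variation bound of order $\sqrt r\,\eta$. To make that small one needs $\omega\asymp\log r$, which yields only $(\log r)^{-2k}$ in KL. Contraction does not help, since the sampler passes through noise levels where its mixing time exceeds $r$. Lemma 3 replaces $\sqrt r$ by a power of $\Lambda$, using only that there are two wells. This gives the sharp rate.

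## 4 Convergence Analysis of the Sharpened Schedule

**Theorem 2.** *There are $C,r_0$, depending only on $d$, $k$ and the cutoff $\chi$, such that the following holds for $r\ge r_0$ and $f\in\mathcal F_k$. The schedule (4) is well defined and $(\log r)^2$-regular, and for every $p\in\mathcal P$,*
$$\mathrm{KL}(\rho_r\|\pi_1)\le C\,(\log r\,\log\log r)^{-k}.$$

The bound does not depend on $\delta$ or on the derivatives of $\varphi$. The proof uses a log-Sobolev inequality only while $\tau\ge\tau_*$. After that, it splits the guide-induced residual into a small transport term and a source term, and it estimates the source term directly. Converting the source term into a correction field, as in [1], would run into Corollary 1.

Together, the two theorems identify the minimax rate.

**Corollary 2.** *The rule (4) is admissible of every order $A\ge2$. Conversely, every admissible rule of order $A$ satisfies, for all large $r$,*
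$$\sup_{p\in\mathcal P,\ f\in\mathcal F_k}\mathrm{KL}(\rho_r\|\pi_1)\ \ge\ c_{d,k,A}\,(\log r\,\log\log r)^{-k}.$$
*Hence (4) is optimal up to a constant factor, and the slowdown needed for worst-case KL error $\varepsilon^2$ is*
$$r=\exp\Big(\Theta\big(\varepsilon^{-2/k}/\log(1/\varepsilon)\big)\Big).$$

Without sharpening, smoothness beyond two derivatives brings no gain.

**Proposition 1.** *Let $k\ge2$ and $f_t\equiv f$. Then*
$$\sup_{p\in\mathcal P,\ f\in\mathcal F_k}\mathrm{KL}(\rho_r\|\pi_1)=\Theta\big((\log r)^{-2}\big).$$
*The lower bound holds for one fixed analytic guide and mixtures of two Gaussians.*

## Conclusion and Discussion

The $O(1/r)$ rate of VA-SALD holds for each fixed instance of finite complexity, but no admissible design makes it uniform. The best uniform rate is $(\log r\log\log r)^{-k}$, and a schedule that never consults the pretrained model attains it. The obstruction concerns the slowdown of a single trajectory. Since $|f|\le1$, rejection sampling from an exact unguided sampler solves the same instances with at most $e^2$ runs on average.

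Our results have several limitations. They concern continuous time, linear slowdown and exact scores. The constants depend on the dimension, and the thresholds $r_0$ are far from practical values. Schedules that simulate the model at lower noise levels are outside (3). Finally, we show that Theorem 1 is sharp only for polylogarithmic $\Lambda$.

# Appendix

Constants $c,C>0$ may change from line to line. They depend only on $d,k,J,\chi$, and on the derivative order when written $C_j$. We always assume that $r$ is large in terms of these quantities.

## A Other Related Work

**Annealed Langevin dynamics.** KL guarantees for moving targets appear in [1, 2, 8]. For geometric tempering, exponential lower bounds are known for the running time [5] and the Wasserstein length [6], and [9] studies the same obstruction through spectral and first-passage computations. Freezing at a temperature of order $1/\log(\text{time})$ is classical in simulated annealing [10].

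**Guided generation.** The closest negative result is that of Dandapanthula and Boffi [7], who show that plug-in guidance cannot select between distant modes of a Gaussian mixture. The hardness results of [11, 12] concern high-dimensional problems that are computationally intractable. Our instances are easy for other algorithms. The splitting of a guided evolution into a drift and a source term, which we use in Lemma 8, underlies Feynman–Kac correctors [13].

**Deconvolution and Markov chain perturbation.** Oscillating perturbations are the standard source of logarithmic lower bounds in Gaussian deconvolution [14]. The higher-order spectral gap for mixtures in Lemma 6 follows [15]. Lemma 3 is related to O'Cinneide's perturbation bound for stationary laws of finite chains [16], which also avoids the mixing time, and to Sonin's martingale approach to finite inhomogeneous chains [17].

## B Auxiliary Lemmas

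The first lemma combines the log-Sobolev inequality for Gaussian convolutions [18, 19] with the bounded perturbation principle [20].

**Lemma 1.** *Let $\mu$ be a probability measure on $B_1$ and let $0<v\le2$. If $\nu$ is a probability density with $B^{-1}\le\nu/(\mu*\gamma_v)\le B$, then $\mathrm{KL}(\rho\|\nu)\le CB^2e^{5/v}\,\mathrm{FI}(\rho\|\nu)$ for all $\rho$.*

**Lemma 2** ([21, Theorem 2.1]). *For probability densities $\rho,\nu$ and measurable $\phi\ge0$,*
$$\int\phi\,|\rho-\nu|\le\Big(2\big(1+\log\mathbb E_\nu e^{\phi^2}\big)\,\mathrm{KL}(\rho\|\nu)\Big)^{1/2}.$$

The next lemma is the main tool for the lower bound. Its first hypothesis expresses that the chain has at most two wells.

**Lemma 3 (Stability of two-well chains).** *Let $(P_n)_{0\le n<N}$ and $(\tilde P_n)_{0\le n<N}$ be Markov kernels on a Polish space, where $N\le r$ and $r\ge e^2$. Put $q=\log r$ and $\ell=\lceil3\log r\rceil$. Assume the following.*

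1. *For each $n$, among any three points there are two, $x$ and $y$, with $\mathrm{TV}(P_n(x,\cdot),P_n(y,\cdot))\le2/3$.*
2. *On any window of at most $\ell+1$ consecutive steps, and from any starting law, the $\tilde P$-trajectory has a density $Z$ with respect to the $P$-trajectory, and $\|Z-1\|_{L^q}\le\zeta$.*

*If the two chains have the same initial law, then their laws at time $N$ are within total variation $50\,\zeta\log r$.*

*Proof.* Fix a measurable function $Q_N$ with values in $[0,1]$, and put $Q_n=P_nQ_{n+1}$. The oscillations $o_n=\sup Q_n-\inf Q_n$ lie in $[0,1]$ and are nondecreasing in $n$. For a trajectory $Y$, let $V_n=Q_{n+1}(Y_{n+1})-Q_n(Y_n)$.

We first show that, for $n\ge\ell$, a $P$-chain $Y$ started at time $n-\ell$ from any law satisfies
$$\mathbb E|V_n|\le2(o_{n+1}-o_{n-\ell})+(2/3)^\ell.\tag{6}$$

Start two more $P$-chains $Y',Y''$ at time $n-\ell$ from points $y',y''$. Until two of the three chains meet, couple maximally the first pair supplied by hypothesis 1 and move the third chain independently. Chains that have met move together afterwards. With probability at least $1-(2/3)^\ell$, some pair coincides at both times $n$ and $n+1$.

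Write $\underline Q=\inf Q_{n+1}$ and $\overline Q=\sup Q_{n+1}$, and define
$$\Xi=\sum_{i\in\{n,n+1\}}\Big[\big(Q_i(Y_i')-\underline Q\big)+\big(\overline Q-Q_i(Y_i'')\big)\Big].$$
All four terms are nonnegative. If $Y$ coincides with $Y'$ or with $Y''$, then $|V_n|\le\Xi$ by the triangle inequality. If $Y'$ coincides with $Y''$, then $\Xi=2o_{n+1}\ge|V_n|$. The martingale property gives
$$\mathbb E\,\Xi=2\big(o_{n+1}-Q_{n-\ell}(y'')+Q_{n-\ell}(y')\big).$$
Optimizing over $y'$ and $y''$ proves (6).

Now let $\tilde{\mathbb E}$ denote expectation for the $\tilde P$-chain. The two terminal expectations of $Q_N$ differ by $\sum_n\tilde{\mathbb E}V_n$. Let $\mathbb E_n$ denote expectation for the $P$-chain started at time $(n-\ell)_+$ from the law of the $\tilde P$-chain at that time. Since $\mathbb E_nV_n=0$ and $|V_n|\le1$, Hölder's inequality gives
$$|\tilde{\mathbb E}V_n|=|\mathbb E_n[(Z-1)V_n]|\le\zeta\,(\mathbb E_n|V_n|)^{1-1/q}\le e\,\zeta\,\big(\mathbb E_n|V_n|+1/r\big).$$
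The last step uses $x^{-1/q}\le e$ for $x\ge1/r$. By (6) and telescoping,
$$\sum_n\mathbb E_n|V_n|\le\ell+2(\ell+1)+N(2/3)^\ell\le3\ell+3.$$
The total is at most $e\zeta(3\ell+4)\le50\,\zeta\log r$. ∎

## C Analysis of the Lower Bound

We use the parameters of (5). Note that $\omega+1/\delta\le C\log r\le C\Lambda$. Write
$$v=\delta+\tau,\qquad g_v=\tfrac12\gamma_v(\cdot+\mathbf e)+\tfrac12\gamma_v(\cdot-\mathbf e),\qquad H=\{x_1>0\},$$
$$s_*=r(1-\delta),\qquad R=\Lambda^2,\qquad L=\Lambda^{10}.$$

### C.1 Properties of the Hard Instance

**Lemma 4.** *The instance (5) satisfies $p^\pm\in\mathcal P$, $f\in\mathcal F_k$, and the derivative bounds of Theorem 1. Moreover:*

- *(a) $\frac12\le p_t^\pm/g_v\le\frac32$, $\ \|\nabla\log p^\pm_t(x)+x/v\|\le C\Lambda$, and $\|\partial_t\nabla\log p_t^\pm(x)\|\le C\Lambda^3(1+\|x\|)$.*
- *(b) If $\tau\ge\delta$ and $0\le j\le J$, then $\|\nabla^j\log(p_t^+/p_t^-)\|_\infty\le C\Lambda^{J-M/4}$.*
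- *(c) $\pi_1^+(H)-\pi_1^-(H)\ge c\,\omega^{-k}$.*

*Proof.* We have $\|\nabla^jf\|_\infty\le C_j\epsilon\omega^j$, so $f\in\mathcal F_k$ when $c_k$ is small.

If $U\sim\gamma_\delta$ and $Z\sim\gamma_1$ are independent, the law of $U$ given $U+\sqrt\tau Z=y$ is $\mathcal N(\delta y/v,(\delta\tau/v)I_d)$. Hence
$$p_t^\pm=g_v\,(1\pm\psi_t),\qquad \psi_t(x)=\frac{e^{-\omega^2\delta\tau/(2v)}}{2(1+e^{-2x_1/v})}\,\sin\Big(\frac{\omega\delta}{v}(x_1-1)\Big).$$
In particular $|\psi_t|\le\frac12$ and $p^\pm\in\mathcal P$. Differentiation gives
$$\|\nabla^j\psi_t\|_\infty\le C_j(\log r)^je^{-\omega^2\delta\tau/(2v)},\qquad \Lambda|\partial_t\psi_t|+\|\partial_t\nabla\psi_t\|\le C\Lambda^3(1+\|x\|).$$
Together with $g_v=\gamma_v\,e^{-1/(2v)}\cosh(x_1/v)$, these bounds give (a) and the derivative bounds for $\log p_t^\pm$. If $\tau\ge\delta$, then $\tau/v\ge\frac12$, so the exponential factor is at most $\Lambda^{-M/4}$. This gives (b).

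For (c), multiply each summand of $p^\pm$ by $e^{-f}$. The left summand gets mass $a/2$, where $a\in[\frac12,\frac32]$ does not depend on the sign. The right summand gets mass $(1\pm\epsilon')/2$, where $\epsilon'=\frac\epsilon4(1-e^{-2\omega^2\delta})\ge\epsilon/5$. Each has mass $O(e^{-1/(2\delta)})=O(r^{-200})$ on the opposite side of $\{x_1=0\}$. Therefore
$$\pi_1^\pm(H)=\frac{1\pm\epsilon'}{1+a\pm\epsilon'}+O(r^{-200}),$$
which implies (c). ∎

Sections C.2 and C.3 use only Lemma 4(a) and (2). They apply to any $\Lambda$-regular schedule for $p^+$, for $p^-$, or for the unperturbed data $g_\delta$.

### C.2 The Dynamics on One Block

**Lemma 5 (Confinement).** *The process (1) stays in $B_R$ on $[0,r]$ with probability at least $1-r^{-20}$. If it is restarted at any time from a point of $B_R$, it stays in the interior of $B_{2R}$ with probability at least $1-r^{-20}$.*

*Proof.* The drift equals $-\lambda_sx$ plus a field bounded by $C\Lambda$, where $\lambda_s=(1+1/r)/(2v)\ge\frac14$. Variation of constants from a starting time $s_0$ gives
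$$\|X_s\|\le\|X_{s_0}\|+C\Lambda+\|\Gamma_s\|,\qquad \Gamma_s=\int_{s_0}^se^{-\int_u^s\lambda}\,dW_u .$$
Each $\Gamma_s$ is centered Gaussian with covariance at most $2I_d$. On a unit interval starting at $s_1$, integration by parts gives $\|\Gamma_s\|\le\|\Gamma_{s_1}\|+2\sup_u\|W_u-W_{s_1}\|$, with the supremum over that interval. A union bound yields
$$\mathbb P\big(\sup_s\|\Gamma_s\|>R/4\big)\le Cre^{-cR^2}.$$
Also $\mathbb P(\|X_0\|>R/4)\le Ce^{-cR^2}$. Since $R^2\ge\log^4r$ and $C\Lambda\le R/4$, both claims follow. ∎

**Lemma 6.** *Let $0\le s<s'\le r$ with $L\le s'-s\le2L$, and put $t=s'/r$. For $x\in B_R$, let $P(x,\cdot)$ be the law of $X_{s'}$ given $X_s=x$.*

- *(a) Among any three points of $B_R$ there are two, $x$ and $y$, with $\mathrm{TV}(P(x,\cdot),P(y,\cdot))\le2/3$.*
- *(b) If $s'\ge s_*$, the slab $\Sigma=\{|x_1|\le\frac12\}$ satisfies $P(x,\Sigma)\le\frac12r^{-6}$.*
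- *(c) If $s=0$, then $\mathrm{TV}(P(x,\cdot),\pi_t)\le2r^{-1/2}$.*

*Proof.* We compare (1) with the reversible diffusion whose drift is frozen at $\bar b=\frac12\nabla\log\pi_t$. Let $\bar P$ be its transition kernel over time $s'-s$.

*Step 1: comparison.* By Lemma 4(a) and (2), for $u\in[s,s']$ and on $B_{2R}$,
$$\|b_u-\bar b\|\le CL\Lambda^3R/r=C\Lambda^{15}/r .$$
Consider the process that uses $b$ until it hits the boundary of $B_{2R}$ and uses $\bar b$ afterwards. By Lemma 5, it agrees with (1) except with probability $r^{-20}$. By Girsanov's theorem, its $\chi^2$ divergence from the frozen process is at most $\exp(CL\Lambda^{30}/r^2)-1\le2/r$. Cauchy–Schwarz then gives, for every Borel set $E$,
$$|P(x,E)-\bar P(x,E)|\le r^{-20}+\sqrt{2\bar P(x,E)/r}.\tag{7}$$

*Step 2: a density bound.* Let $h_\sigma^x$ be the density, with respect to $\pi_t$, of the frozen process at time $\sigma$ when started at $x$. Norms below are taken with respect to $\pi_t$. Let $\nu_x$ be the time-1 density of the Ornstein–Uhlenbeck process with drift $y\mapsto-y/(2v)$ started at $x$. This process is reversible for $\gamma_v$, so
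$$\frac{\nu_x(y)}{\gamma_v(y)}=\frac{\nu_y(x)}{\gamma_v(x)}\le(1-e^{-1/v})^{-d/2}e^{\|x\|^2/(2v)}\le e^{C\Lambda^5}.$$
We also have $\gamma_v\le e^{1/(2v)}g_v$ and
$$\tfrac12\Lambda^{-2}\le\pi_t/g_v\le\tfrac32\Lambda^2.\tag{8}$$
Thus $\nu_x/\pi_t\le e^{C\Lambda^5}$. The drift $\bar b$ differs from the Ornstein–Uhlenbeck drift by at most $C\Lambda$, so Girsanov's theorem gives $\int(h_1^x\pi_t)^2/\nu_x\le e^{C\Lambda^2}$. Hence
$$\|h_1^x\|_2\le e^{C\Lambda^5}.\tag{9}$$

*Step 3: a Poincaré inequality with two exceptional directions.* Put $\mathcal E(h)=\int\|\nabla h\|^2\pi_t$ and $I_\pm(h)=\int h\,\gamma_v(\cdot\mp\mathbf e)$. Apply the Gaussian Poincaré inequality to each component of $g_v$, and use $v\le2$ and (8). This gives
$$\|h\|_2^2\le6\Lambda^4\,\mathcal E(h)+\Lambda^2\big(I_+(h)^2+I_-(h)^2\big).\tag{10}$$
The frozen generator $\mathcal L$ satisfies $\langle h,-\mathcal Lh\rangle=\frac12\mathcal E(h)$.

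*Proof of (a).* Let $\Pi$ be the spectral projection of $-\mathcal L$ onto $[0,1/(13\Lambda^4)]$. If $h$ lies in its range and $I_+(h)=I_-(h)=0$, then (10) gives $\|h\|_2^2\le\frac{12}{13}\|h\|_2^2$, so $h=0$. The range therefore has dimension at most two. It contains the constants, so every $\Pi h_\sigma^x$ has mean 1. These functions thus lie on one affine line. For $\sigma=s'-s\ge L$, (9) gives
$$\|h_\sigma^x-\Pi h_\sigma^x\|_2\le\exp\Big(C\Lambda^5-\frac{L-1}{13\Lambda^4}\Big)\le\frac1r .$$
For three points on a line, the two shorter $L^1$ distances add up to the longest. Here the longest is at most $2+2/r$. So two of the three densities $h_\sigma^x$ are within $1+3/r$ in $L^1$, that is, within $\frac12+\frac3{2r}$ in total variation. Now apply (7).

*Proof of (b).* If $h$ is a probability density with respect to $\pi_t$, then (8) gives $I_+(h)+I_-(h)\le4\Lambda^2$. By (10),
$$\frac{d}{d\sigma}\|h_\sigma^x\|_2^2=-\mathcal E(h_\sigma^x)\le-\frac{\|h_\sigma^x\|_2^2-16\Lambda^6}{6\Lambda^4}.$$
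Together with (9), this gives $\|h_\sigma^x\|_2\le5\Lambda^3$ for $\sigma\ge L$. If $s'\ge s_*$, then $v\le2\delta$, so $g_v(\Sigma)\le e^{-1/(8v)}\le r^{-25}$. Hence
$$\bar P(x,\Sigma)\le5\Lambda^3\pi_t(\Sigma)^{1/2}\le r^{-12},$$
and (7) gives the claim.

*Proof of (c).* Here $v\ge\frac12$. By (8) and Lemma 1, the spectral gap of $\mathcal L$ is at least $c\Lambda^{-4}$. Then (9) gives $\|h_\sigma^x-1\|_2\le1/r$ for $\sigma\ge L$, and we conclude by (7). ∎

### C.3 Freezing of the Mode Weights

**Lemma 7.** $|\rho_r(H)-\rho_{s_*}(H)|\le2r^{-4}$.

*Proof.* Lemmas 5 and 6(b) give $\rho_s(\Sigma)\le r^{-6}$ for every $s\in[s_*,r]$. Choose a grid in $[s_*,r]$ that contains both endpoints, has mesh at most $1/r$, and has at most $r^2$ points.

On $\Sigma$, the first component of the drift is bounded by $C\Lambda$. Suppose the process hits $\{x_1=0\}$ during $[s_*,r]$. By the strong Markov property, with conditional probability at least $\frac12$ the first coordinate of $W$ moves by less than $\frac14$ during the next $1/r$ time units. In that case the process is still in $\Sigma$ at the next grid point. The hitting probability is therefore at most $2r^2\cdot r^{-6}$. Without a hit, membership in $H$ does not change. ∎

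### C.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* By Lemma 4(b) and compatibility,
$$\sup_{s\le s_*}\|b_s^+-b_s^-\|_\infty\le\eta:=C\Lambda^{J+1-M/4}=C\Lambda^{-k-8}.$$
Divide $[0,s_*]$ into $N\le r$ blocks with lengths in $[L,2L]$. Define kernels $P_n^\pm$ on $B_R$ by running the corresponding diffusion over block $n$ and then projecting onto $B_R$. Start both chains from the projection of $\gamma_1$. By Lemma 5, each chain agrees with its diffusion at all block endpoints, except with probability $r^{-20}$.

We apply Lemma 3 with $P=P^-$ and $\tilde P=P^+$. Hypothesis 1 follows from Lemma 6(a), since projection does not increase total variation.

For hypothesis 2, apply Girsanov's theorem on each block of a window. The density $Z$ is a conditional expectation of $e^U$, where $U=\mathcal M-\frac12\langle\mathcal M\rangle$ and $\mathcal M$ is the terminal value of a continuous martingale with
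$$\langle\mathcal M\rangle\le\kappa^2:=2(\ell+1)L\eta^2\le C\Lambda^{11}\eta^2 .$$
The variable $\mathcal M$ is $\kappa$-sub-Gaussian, and $q\kappa\le1$. Since $|e^U-1|\le|U|e^{|U|}$,
$$\|Z-1\|_q\le\|U\|_{2q}\,\|e^{|U|}\|_{2q}\le C\sqrt q\,\kappa\le C\Lambda^6\eta .$$
Lemma 3 now gives
$$\mathrm{TV}(\rho_{s_*}^+,\rho_{s_*}^-)\le C\Lambda^7\eta+2r^{-20}\le C\Lambda^{-k-1}+2r^{-20}.$$
Combining this with Lemma 7 and Lemma 4(c), we obtain
$$c\,\omega^{-k}\le\pi_1^+(H)-\pi_1^-(H)\le2\max_\pm\mathrm{TV}(\rho_r^\pm,\pi_1^\pm)+C\Lambda^{-k-1}+Cr^{-4}.$$
The last two terms are $o(\omega^{-k})$, because $\omega\le C\log r\le C\Lambda$. Since $\omega^2=400M\log r\log\Lambda$, the bound follows.

Finally, by (8), both $\gamma_1$ and $\pi_0^\pm$ give mass at most $r^{-20}$ to the complement of $B_R$. By Lemma 6(c), replacing one initial law by the other changes $\rho_L^\pm$, and hence $\rho_r^\pm$, by $O(r^{-1/2})$ in total variation. This proves the claim for matched initialization. ∎

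*Proof of Corollary 1.* We use the path-space comparison of [2] under matched initialization, and we may assume $\mathcal A_0(\pi,m)<\infty$. The curve $\pi_{s/r}$ solves the Fokker–Planck equation with drift $b_s+m_{s/r}/r$. By the superposition principle, it is the marginal flow of a process with that drift. Girsanov's theorem and data processing give
$$\mathrm{KL}(\pi_1\|\rho_r)\le\frac12\int_0^r r^{-2}\|m_{s/r}\|^2_{L^2(\pi_{s/r})}\,ds=\frac{\mathcal A_0(\pi,m)}{2r}.$$
Now apply Theorem 1, Pinsker's inequality and $\log\Lambda\le\log r$. ∎

## D Analysis of the Sharpened and Static Schedules

### D.1 A KL Inequality with a Source Term

**Lemma 8.** *Let $p\in\mathcal P$ and $e^{-f_t}=w_t=a_t+z_t$, where $a$ and $z$ are continuous, piecewise smooth paths in $C_b^\infty$. Define*
$$D_t=\frac{\partial_ta_t-\frac12\Delta a_t+\partial_tz_t+u_t\cdot\nabla z_t}{w_t}.$$
*Assume that $\frac14\le w_t\le3$ and $\|\nabla a_t\|+\|\nabla z_t\|\le\log r$. Assume also that*
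$$|D_t|\le\log r\quad(\tau>\tau_*),\qquad |D_t|\le\epsilon_0(\tau)+\epsilon_1(\tau)\|u_t\|\quad(\tau<\tau_*).$$
*Then $K(t)=\mathrm{KL}(\rho_{rt}\|\pi_t)$ satisfies $K(t)\le1/r$ on $[\frac12,1-\tau_*]$, and*
$$K(1)\le\frac{C\log r}{r}+C\Big(\int_0^{\tau_*}\big(\epsilon_0(\tau)+\tau^{-1/2}\epsilon_1(\tau)\big)\,d\tau\Big)^2 .$$

*Proof.* We have $\partial_tp_t+\nabla\cdot(p_tu_t)=0$ and
$$p_t\,u_t\cdot\nabla a_t=\tfrac12\nabla\cdot(p_t\nabla a_t)-\tfrac12p_t\Delta a_t .$$
Differentiating $p_tw_t$ and normalizing therefore gives
$$\partial_t\pi_t+\nabla\cdot\big(\pi_t(c_t+\hat m_t)\big)=\pi_t\,(D_t-\mathbb E_{\pi_t}D_t),\qquad \hat m_t=\frac\theta2\nabla f_t-\frac{\nabla a_t}{2w_t}.$$
Note that $\|\hat m_t\|_\infty\le C\log r$. The density $\rho=\rho_{rt}$ satisfies
$$\partial_t\rho=-\nabla\cdot(\rho c_t)+\frac r2\nabla\cdot\Big(\rho\nabla\log\frac\rho{\pi_t}\Big).$$
The drift in (1) is a linear field plus a $C_b^\infty$ field, and the initial law is Gaussian. We may thus differentiate $K$ and integrate by parts, as in [1]. Using Young's inequality,
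$$\begin{aligned}K'&=-\frac r2\mathrm{FI}(\rho\|\pi_t)-\int\rho\,\hat m_t\cdot\nabla\log\frac\rho{\pi_t}-\int D_t\,(\rho-\pi_t)\\&\le-\frac r4\mathrm{FI}(\rho\|\pi_t)+\frac{C\log^2r}r+\int|D_t|\,|\rho-\pi_t| .\end{aligned}\tag{11}$$

*High noise.* Write $p=\varphi\cdot(\mu*\gamma_\delta)$. The ratio $\pi_t/(\mu*\gamma_{\delta+\tau})$ lies in $[1/24,18]$. In particular $\pi_0(x)\ge ce^{-(\|x\|+1)^2/2}$, so $K(0)\le C$. For $\tau>\tau_*$, Lemma 1 gives $\mathrm{FI}(\rho\|\pi_t)\ge cr^{-1/4}K$. By Pinsker's inequality, the last term of (11) is at most $C\sqrt K\log r$. Young's inequality then yields
$$K'\le-cr^{3/4}K+Cr^{-3/4}\log^2r .$$
By Grönwall's inequality, on $[\frac12,1-\tau_*]$,
$$K(t)\le Ce^{-cr^{3/4}}+Cr^{-3/2}\log^2r\le1/r .$$

*Low noise.* Let $Y\sim p$ and $Z\sim\gamma_1$ be independent. Tweedie's formula reads $2\sqrt\tau\,u_t(x)=-\mathbb E[Z\mid Y+\sqrt\tau Z=x]$. Since $\pi_t\le12p_t$, Jensen's inequality gives
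$$\mathbb E_{\pi_t}e^{\tau\|u_t\|^2}\le12\,\mathbb Ee^{\|Z\|^2/4}\le C .$$
By Pinsker's inequality and Lemma 2, the last term of (11) is at most $C(\epsilon_0+\tau^{-1/2}\epsilon_1)\sqrt K$. Let $K^*$ be the maximum of $K$ on $[1-\tau_*,1]$, and let $I$ be the integral in the statement. Dropping the Fisher information in (11) and integrating gives
$$K^*\le Cr^{-1}\log r+CI\sqrt{K^*},$$
which implies the claim. ∎

### D.2 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Put
$$a_t=S_{\tau\wedge\tau_*}w,\qquad z_t=(1-\Omega^2\tau)_+(w-S_0w),\qquad w_t=a_t+z_t .$$
Then $w_1=w$. Moreover $e^{-1}\le w\le e$, and $\|\nabla^jw\|_\infty\le C$ for $j\le k$.

The kernel of $S_0$ has integral 1, and all its higher moments vanish. Taylor's formula gives
$$\|\nabla^j(w-S_0w)\|_\infty\le C\,\Omega^{j-k},\qquad j=0,1.\tag{12}$$

Next let $\tau\le\tau_*$, so that $\beta:=\tau\Omega^2\le\frac14\log\log r$. For a fixed multi-index $\alpha$, the function $\xi^\alpha\chi(\xi)e^{\beta\|\xi\|^2/2}$ is supported in $B_1$. Its derivatives up to order $d+1$ are bounded by $C(1+\beta)^{d+1}e^{\beta/2}\le Ce^\beta$. Its inverse Fourier transform therefore has $L^1$ norm at most $C(\log r)^{1/4}$. Placing one derivative on $w$ and the others on the kernel, we obtain
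$$\|\nabla^jS_\tau w\|_\infty\le C_j\,\Omega^{j-1}(\log r)^{1/4},\qquad j\ge1.\tag{13}$$

Since $\partial_\tau S_\tau w=-\frac12\Delta S_\tau w$, the bounds (12) and (13) give
$$\|w_t-w\|_\infty\le C\tau_*\Omega(\log r)^{1/4}+C\Omega^{-k}=o(1).$$
So $\frac14\le w_t\le3$, and (4) is well defined. The same bounds give
$$\|\nabla a_t\|+\|\nabla z_t\|\le C(\log r)^{1/4},\qquad \Omega\,|\partial_tw_t|+\|\partial_t\nabla w_t\|\le C\,\Omega^2(\log r)^{1/4}.$$
Hence the schedule is $(\log r)^2$-regular.

It remains to bound $D_t$. For large $r$ we have $\Omega^{-2}<\tau_*$, and there are three ranges.

- If $\tau>\tau_*$, then $\partial_ta_t=0$ and $z_t=0$. So $|D_t|\le C\Omega(\log r)^{1/4}\le\log r$.
- If $\Omega^{-2}<\tau<\tau_*$, then $\partial_ta_t=\frac12\Delta a_t$ and $z_t=0$. So $D_t=0$.
- If $\tau<\Omega^{-2}$, the terms in $a_t$ again cancel, and (12) gives $|D_t|\le C\Omega^{2-k}+C\Omega^{1-k}\|u_t\|$.

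The integral in Lemma 8 is therefore at most
$$C\int_0^{\Omega^{-2}}\big(\Omega^{2-k}+\tau^{-1/2}\Omega^{1-k}\big)\,d\tau\le C\,\Omega^{-k}.$$
We conclude that $\mathrm{KL}(\rho_r\|\pi_1)\le C\Omega^{-2k}$. ∎

*Proof of Corollary 2.* The schedule (4) does not depend on $p$, so it satisfies (3). It is admissible by Theorem 2.

For the converse, apply Theorem 1 with $J=A$ and $\Lambda=(\log r)^{A(A+2)}$. For large $r$, the number $G=(\log r)^{A+1}$ bounds the derivatives of the hard instance that appear in Definition 2. Since $(G\log r)^A=\Lambda$, the rule produces $\Lambda$-regular, $(\Lambda,A)$-compatible schedules. Theorem 1 and Pinsker's inequality give the lower bound. Solving $\log r\log\log r\asymp\varepsilon^{-2/k}$ gives the stated slowdown. ∎

### D.3 Proof of Proposition 1

For the upper bound, apply Lemma 8 with $a_t=w$ and $z_t=0$. Since $k\ge2$, we have $|D_t|=|\Delta w|/(2w)\le C$. Hence $K(1)\le C(\log r)^{-2}$.

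For the lower bound, take $e^{-f}=1+c_k\sin x_1$ and $\delta=1/(400\log r)$. Compare the data $p=g_\delta$ and $\tilde p=g_{2\delta}$. For $v\le2\delta$, the tilt of $g_v$ gives $H$ the mass
$$\tfrac12\big(1+c_k\,e^{-v/2}\sin1\big)+O(r^{-100}).$$
Thus $\pi_1(H)-\tilde\pi_1(H)\ge c\delta$.

Because the guide is static, $\tilde\pi_{t+\delta}=\pi_t$ and $\tilde b_{s+r\delta}=b_s$. By Lemma 8 and Pinsker's inequality, both $\rho_{r/2}$ and $\tilde\rho_{r/2+r\delta}$ are within $r^{-1/2}$ of $\pi_{1/2}$ in total variation. From those times on, the two processes evolve by the same kernels. Hence $\mathrm{TV}(\rho_{s_*},\tilde\rho_r)\le2r^{-1/2}$.

Lemma 7 with $\Lambda=\log r$ now gives $|\rho_r(H)-\tilde\rho_r(H)|\le3r^{-1/2}$. One of the two runs therefore has total variation error at least $c/\log r$, and Pinsker's inequality completes the proof. ∎
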